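\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\psih}{\widehat{\psi}}
\newcommand{\thh}{\widehat{\theta}}
\newcommand{\sh}{\widehat{s}}
\newcommand{\vh}{\widehat{v}}
\newcommand{\Ih}{\widehat{I}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\cD}{\mathcal{D}}

\title{\bf Robust Small Area Estimation: An Elementary Proof of Coverage in the Presence of Outlying Areas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kurisu, Ishihara and Sugasawa built empirical Bayes confidence intervals for the Fay-Herriot model from the $\gamma$-divergence. Their main theorem bounds the coverage error by $O((\omega\rho)^{1/4}+\gamma)$, where $\omega$ is the proportion of outlying areas and $\rho$ measures their overlap with the other areas. We give a short, self-contained proof, which needs no pseudo-true parameter, central limit theorem or latent bias theorem. In the original setting it yields the stronger bound $C\{(\omega\rho)^{1/2}+\gamma+m^{-1/2}\}$ for every number $m$ of areas, with one constant for all $\gamma\in(0,1]$. The results on the selection of $\gamma$ follow from the same estimates.
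\end{abstract}

\section{Introduction}

A survey seldom contains enough units from each small area to estimate the area mean $\theta_i$ precisely. The usual remedy is to shrink the direct estimate $y_i$ towards a regression fit, under the model of Fay and Herriot (1979):
\begin{equation}\label{model}
y_i|\theta_i\sim N(\theta_i,D_i),\qquad \theta_i\sim N(x_i^\top\beta,A),\qquad i=1,\ldots,m.
\end{equation}
Here $x_i\in\mathbb{R}^p$ and $D_i$ are observed, and $\psi=(\beta,A)$ is unknown. A few areas far from the regression can inflate the estimate of $A$ so much that the benefit of shrinkage is lost.

Robust alternatives were derived from Huber's influence function by Ghosh et al.\ (2008) and Sinha and Rao (2009), and from the density power divergence by Sugasawa (2020). Kurisu, Ishihara and Sugasawa (2021), henceforth KIS, used the $\gamma$-divergence (Jones et al., 2001; Fujisawa and Eguchi, 2008) to construct an interval $\Ih_{i,1-\alpha}^{(\gamma)}$. Their main result, Theorem 4, states that
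\begin{equation}\label{target}
P\big(\theta_i\in\Ih_{i,1-\alpha}^{(\gamma)}\big)=1-\alpha+O\big((\omega\rho)^{1/4}+\gamma\big)
\end{equation}
when a proportion $\omega$ of the areas is outlying, with overlap $\rho$. Their proof, the only one we know, imports the asymptotic normality of the estimator around a pseudo-true parameter and the latent bias theorem of Fujisawa and Eguchi (2008). It then truncates on three events and bounds each one-sided probability by repeated use of Nazarov's inequality.

We prove (\ref{target}) directly. There are three simplifications. First, the estimator is compared with the true parameter in a single inequality. The pseudo-true parameter, and the five conditions imposed to handle it, are not needed. Second, the interval is compared in one step with an interval of exact coverage, so that both endpoints and both signs of the error are treated together. Third, the outlying areas enter both comparisons through one and the same number, which we bound at the end. The argument also improves the exponent from $1/4$ to $1/2$ and is valid for finite $m$.

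Several ingredients come from earlier work. KIS already split the areas into regular and outlying ones, compared the robust interval with the Bayes and the direct interval respectively, and applied Markov's inequality to the outlying ones. The observation that well-separated contamination merely rescales the $\gamma$-divergence criterion is due to Fujisawa and Eguchi (2008). The conditional normal pivot is standard for prediction intervals (e.g.\ Chatterjee et al., 2008). So are the comparison of curvature with fluctuation for $M$-estimators (van der Vaart, 1998, Section 5.8) and the use of a Sobolev inequality to control the fluctuation (e.g.\ Masuda, 2013). We prove the versions that we use. Coverage guarantees for other empirical Bayes intervals are given by Armstrong et al.\ (2022) and Ling et al.\ (2026).

\section{Robust small area estimation}

\subsection{Bayes and direct intervals}

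Let $z$ be the upper $\alpha/2$ quantile of $N(0,1)$. Under (\ref{model}), the posterior of $\theta_i$ is normal with mean and variance
\begin{equation}\label{pos}
y_i-\frac{D_i}{A+D_i}(y_i-x_i^\top\beta),\qquad D_i-\frac{D_i^2}{A+D_i}.
\end{equation}
The Bayes interval formed from (\ref{pos}) has exact coverage when the model holds. The direct interval $y_i\pm z\sqrt{D_i}$ has exact coverage for any distribution of $\theta_i$.

\subsection{Intervals based on the $\gamma$-divergence}

For $\gamma\in[0,1]$, put
\[
\ell_i(\psi)=-\frac{\log\{2\pi(A+D_i)\}}{2(1+\gamma)}-\frac{(y_i-x_i^\top\beta)^2}{2(A+D_i)},
\qquad w_i(\psi)=e^{\gamma\ell_i(\psi)}.
\]
With $\phi(\cdot;\mu,\sigma^2)$ the normal density,
$w_i=\phi(y_i;x_i^\top\beta,A+D_i)^\gamma\{2\pi(A+D_i)\}^{\gamma^2/\{2(1+\gamma)\}}$ is the weight of KIS. Their criterion is $\cD_\gamma(y_i;\psi)=w_i(\psi)/\gamma$ for $\gamma>0$, and the log-likelihood $\cD_0(y_i;\psi)=\ell_i(\psi)$ for $\gamma=0$. Let $\psih$ be any measurable maximizer of $\sum_{i=1}^m\cD_\gamma(y_i;\psi)$ over a set $S$, specified in Section \ref{sec:theory}.

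The robust counterparts of (\ref{pos}) are
\begin{equation}\label{rob}
\begin{split}
\widetilde\theta_i(\psi)&=y_i-w_i(\psi)\frac{D_i}{A+D_i}(y_i-x_i^\top\beta),\\
v_i(\psi)&=D_i+w_i(\psi)\frac{D_i^2}{(A+D_i)^2}\big\{\gamma(y_i-x_i^\top\beta)^2-(A+D_i)\big\}.
\end{split}
\end{equation}
With $\thh_i=\widetilde\theta_i(\psih)$, $\vh_i=v_i(\psih)$ and $\sh_i=\max(\vh_i,0)^{1/2}$, the interval is
\[
\Ih_{i,1-\alpha}^{(\gamma)}=(\thh_i-z\sh_i,\ \thh_i+z\sh_i).
\]
Thus a nonpositive $\vh_i$ counts as a failure to cover.

\subsection{Choice of the tuning parameter}

Given a finite set $\Gamma\subset[0,1]$ containing $0$, KIS select the value $\gamma_{op}\in\Gamma$ that minimizes $\sum_{i=1}^m\vh_i$. As in their theory, we weight the areas equally in this sum.

\section{Asymptotic properties}\label{sec:theory}

The conditions and theorems below are numbered as in KIS. The main result is Theorem \ref{main}. All proofs are in the Supplementary Material.

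\begin{condition}
The vectors $(\theta_i,y_i,x_i,D_i)$ are i.i.d., with $y_i|\theta_i,x_i,D_i\sim N(\theta_i,D_i)$ and $D_i\in[D_L,D_U]\subset(0,\infty)$.
\end{condition}

\begin{condition}
The covariates lie in a bounded set $\mathcal{X}$, and the smallest eigenvalue $\lambda$ of $E[x_ix_i^\top]$ is positive.
\end{condition}

\begin{condition}
The parameter space $\Psi\subset\mathbb{R}^p\times(0,\infty)$ is compact and contains the true value $\psi_*=(\beta_*,A_*)$. Moreover, $\log\{2\pi(A_*+D_L)\}>-3$.
\end{condition}

The last inequality is used only for Theorems \ref{select0} and \ref{cover0}. The set $S$ may be any closed subset of $\Psi$ that contains $\psi_*$, for example $\Psi$ itself, and may depend on $m$ and $\gamma$.

\subsection{The correctly specified model}

Suppose first that $\theta_i|x_i,D_i\sim N(x_i^\top\beta_*,A_*)$. The procedure then reverts to the ordinary empirical Bayes interval and inherits its coverage.

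\begin{theorem}\label{select0}
In this model, Conditions 1--3 imply $P(\gamma_{op}=0)\to1$.
\end{theorem}

\begin{theorem}\label{cover0}
In this model, Conditions 1--3 imply $P(\theta_i\in\Ih_{i,1-\alpha}^{(\gamma_{op})})\to1-\alpha$.
\end{theorem}

\subsection{The model with outlying areas}

Now let $\omega\in[0,1/2)$, let $\delta$ be a probability distribution on $\mathbb{R}$, and suppose that
\begin{equation}\label{huber}
\theta_i|x_i,D_i\sim(1-\omega)N(x_i^\top\beta_*,A_*)+\omega\delta.
\end{equation}
For $\gamma>0$ and $f_\delta(y)=\int\phi(y;\theta,D)\delta(d\theta)$, the overlap at $\psi$ is
\[
\rho_\psi=\max_{k\in\{0,1,2\}}\ \sup_{D\in[D_L,D_U]}\ \sup_{x\in\mathcal{X}}
\int f_\delta(y)\,\phi(y;x^\top\beta,A+D)^\gamma|y-x^\top\beta|^k\,dy,
\]
and $\rho=\rho_{\psi_*}$. Let $Q(\gamma)$ be the mean of $v_i(\psi_*)-D_i$ in the uncontaminated model.

\begin{theorem}\label{select1}
Assume (\ref{huber}) with $\omega>0$ and Conditions 1--3. Let $\gamma_*\in\Gamma\setminus\{0\}$ satisfy $Q(0)>(1-\omega)Q(\gamma_*)$. There is $\rho_0>0$ such that $P(\gamma_{op}>0)\to1$ for every fixed $\delta$ with $\rho\le\rho_0$ at $\gamma=\gamma_*$.
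\end{theorem}

KIS also assume an intercept and moment conditions on $\delta$, in order to solve the likelihood equations. These are unnecessary when, as here, the likelihood is maximized within $\Psi$.

For the coverage theorem, KIS stipulate (just before their Lemma S5) that the maximization is restricted to
\[
\Psi_m=\{\psi\in\Psi:\rho_\psi^{1/\gamma}\le K\rho^{1/\gamma}\}
\]
for a constant $K\ge1$. This set is closed, because $\rho_\psi$ is a supremum of continuous functions. We prove the theorem both with and without the restriction.

\begin{theorem}\label{main}
Assume (\ref{huber}) and Conditions 1--3, and put
$e_m=|P(\theta_i\in\Ih_{i,1-\alpha}^{(\gamma)})-(1-\alpha)|$.
There are $C<\infty$ and $\kappa\in(0,1]$, depending only on $(\Psi,\mathcal{X},D_L,D_U,\lambda,\alpha)$, such that for all $m\ge1$, $\gamma\in(0,1]$, $\omega$ and $\delta$,
\begin{align}
e_m&\le C\big\{\gamma+(K\omega\rho)^{1/2}+m^{-1/2}\big\}&&\text{if }S=\Psi_m,\label{b1}\\
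e_m&\le C\big\{\gamma+\gamma^{-1/2}(\omega\rho)^{\kappa/2}+m^{-1/2}\big\}&&\text{for any }S.\label{b2}
\end{align}
In particular, let $0<\underline\gamma<\overline\gamma<1$, $\gamma\in[\underline\gamma,\overline\gamma]$, and $\omega\rho=O(m^{-\zeta})$ for some $\zeta>0$. Then, for any $S$,
\[
P\big(\theta_i\in\Ih_{i,1-\alpha}^{(\gamma)}\big)=1-\alpha+O\big((\omega\rho)^{1/4}+\gamma\big)\quad\text{as }m\to\infty,
\]
and the implied constant does not depend on $\underline\gamma$ or $\overline\gamma$.
\end{theorem}

The last display is Theorem 4 of KIS, without conditions (a)--(e) of their Lemma S4 and without their second moment assumption on $\delta$. It matters that the constant is free of $\underline\gamma$, since otherwise the display would say no more than $e_m\le1\le\gamma/\underline\gamma$.

KIS also describe their estimator as a consistent root of the estimating equation. The proof shows that the last display holds for every $\Psi$-valued estimator converging in probability to $\psi_*$, so this version is covered too.

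\section{Discussion}

The three terms of (\ref{b1}) account for the weighting of the regular areas, the remaining influence of the outlying areas, and the sampling error of $\psih$. The proportion $\omega$ appears only through $\omega\rho$, so heavy contamination is allowed if it is well separated. Like the original theorem, the bound concerns a nonrandom $\gamma$ and does not determine the sign of the error. We do not claim that the exponents $1/2$ are optimal.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Armstrong, T. B., M. Koles\'ar and M. Plagborg-M{\o}ller (2022). Robust empirical Bayes confidence intervals. {\it Econometrica} 90, 2567--2602.
\item Chatterjee, S., P. Lahiri and H. Li (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. {\it Annals of Statistics} 36, 1221--1245.
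\item Fay, R. E. and R. A. Herriot (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it Journal of the American Statistical Association} 74, 269--277.
\item Fujisawa, H. and S. Eguchi (2008). Robust parameter estimation with a small bias against heavy contamination. {\it Journal of Multivariate Analysis} 99, 2053--2081.
\item Ghosh, M., T. Maiti and A. Roy (2008). Influence functions and robust Bayes and empirical Bayes small area estimation. {\it Biometrika} 95, 573--585.
\item Jones, M. C., N. L. Hjort, I. R. Harris and A. Basu (2001). A comparison of related density-based minimum divergence estimators. {\it Biometrika} 88, 865--873.
\item Kurisu, D., T. Ishihara and S. Sugasawa (2021). Adaptively robust small area estimation: balancing robustness and efficiency of empirical Bayes confidence intervals. arXiv:2108.11551.
\item Ling, W., S. Li, J. Guan and N. Ignatiadis (2026). Empirical Bayes rebiasing. arXiv:2605.08069.
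\item Masuda, H. (2013). Convergence of Gaussian quasi-likelihood random fields for ergodic L\'evy driven SDE observed at high frequency. arXiv:1308.2830.
\item Sinha, S. K. and J. N. K. Rao (2009). Robust small area estimation. {\it Canadian Journal of Statistics} 37, 381--399.
\item Sugasawa, S. (2020). Robust empirical Bayes small area estimation with density power divergence. {\it Biometrika} 107, 467--480.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\end{list}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

Section \ref{sec:main} contains the whole proof of Theorem \ref{main}. Section \ref{sec:rest} deduces the other three theorems.

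\section{Proof of Theorem \ref{main}}\label{sec:main}

Positive constants $c,C$ depend only on $(\Psi,\mathcal{X},D_L,D_U,\lambda,\alpha)$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Let $B_i$ be the indicator that $\theta_i$ is drawn from $\delta$; it is Bernoulli$(\omega)$ and independent of $(x_i,D_i)$. Dropping the area index, put
\[
V=A+D,\qquad V_*=A_*+D,\qquad u=y-x^\top\beta,\qquad r=y-x^\top\beta_*.
\]
Given $(x,D)$ and $B=0$, we have $r\sim N(0,V_*)$.

Fix a compact box $R\subset\mathbb{R}^p\times(0,\infty)$ whose interior contains $\Psi$. On $R$ we have $V\asymp1$ and $|u-r|\lesssim1$. Hence, uniformly in $\psi\in R$ and $\gamma\in[0,1]$,
\begin{equation}\label{basic}
w\lesssim e^{-c\gamma r^2}\le1,\qquad |\partial^a\ell|\lesssim1+r^2\quad(0\le|a|\le p+2),
\end{equation}
where $\partial^a$ is a partial derivative in $\psi$. The outlying areas will enter only through
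\[
H=(1+r^2)\sup_{\psi\in S}w(\psi),\qquad \eta=E[BH].
\]
Let $h=\|\psih-\psi_*\|$. We need two lemmas, both valid for all $\gamma\in[0,1]$.

\begin{lemma}\label{est}
$E[h^2]\lesssim m^{-1}+\eta$.
\end{lemma}

\begin{proof}
Let $F(\psi)=m^{-1}\sum_j(1-B_j)\cD_\gamma(y_j;\psi)$ be the contribution of the regular areas to the criterion, and let $M(\psi)=E[F(\psi)]$.

{\it Curvature of $M$.} For $\gamma>0$ and $d=x^\top(\beta-\beta_*)$, a Gaussian integral gives
\[
g(\psi):=E[w(\psi)|x,D,B=0]
=(2\pi V)^{-\frac{\gamma}{2(1+\gamma)}}\Big(\frac{V}{V+\gamma V_*}\Big)^{1/2}
\exp\Big\{-\frac{\gamma d^2}{2(V+\gamma V_*)}\Big\}\asymp1.
\]
Differentiating the logarithm of the first two factors in $V$, we find
\[
\frac1\gamma\log\frac{g(\psi_*)}{g(\psi)}
=\frac{d^2}{2(V+\gamma V_*)}+\int_{V_*}^{V}\frac{(t-V_*)\,dt}{2(1+\gamma)t(t+\gamma V_*)}
\ge c\{d^2+(A-A_*)^2\}.
\]
Now $M=(1-\omega)E[g]/\gamma$ and $E[d^2]\ge\lambda\|\beta-\beta_*\|^2$. The inequality $a-b\ge b\log(a/b)$ therefore yields
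\begin{equation}\label{curv}
M(\psi_*)-M(\psi)\ge c\|\psi-\psi_*\|^2.
\end{equation}
Letting $\gamma\downarrow0$ gives the same bound at $\gamma=0$, by dominated convergence.

{\it Fluctuation of $F$.} On a fixed interval, the fundamental theorem of calculus gives $\sup f^2\lesssim\int(f^2+f'^2)$ for smooth $f$. Applied to one coordinate after another, this becomes
\[
\sup_Rf^2\lesssim\sum_{a\in\{0,1\}^{p+1}}\int_R(\partial^af)^2.
\]
Take for $f$ a component of $\nabla(F-M)$. Since $\nabla\cD_\gamma=w\nabla\ell$, (\ref{basic}) shows that $\partial^af(\psi)$ is the centred average of $m$ i.i.d.\ variables dominated by $C(1-B)(1+r^2)^{p+2}$. This bound also justifies differentiating $M$ under the expectation. Thus $E[(\partial^af(\psi))^2]\lesssim m^{-1}$, and $X=\sup_R\|\nabla(F-M)\|$ satisfies $E[X^2]\lesssim m^{-1}$.

{\it Comparison of $\psih$ with $\psi_*$.} By $e^a-e^b\le e^a(a-b)$ and (\ref{basic}), each area satisfies
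\[
\cD_\gamma(y;\psih)-\cD_\gamma(y;\psi_*)\le w(\psih)\{\ell(\psih)-\ell(\psi_*)\}\lesssim H.
\]
Use this for the outlying areas, and put $Y=m^{-1}\sum_jB_jH_j$. Since $\psih$ is a maximizer and $\psi_*\in S$, (\ref{curv}) gives
\[
0\le F(\psih)-F(\psi_*)+CY\le-ch^2+hX+CY.
\]
Consequently
\begin{equation}\label{path}
h^2\lesssim X^2+Y,
\end{equation}
and taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{cov}
If the interval is computed from any $S$-valued estimator $\psih$, then
\[
e_m\lesssim\gamma+E[h^2]^{1/2}+\eta^{1/2}.
\]
\end{lemma}

\begin{proof}
For the area under consideration, define
\[
(\mu,\sigma^2)=\begin{cases}(y-Dr/V_*,\ D-D^2/V_*)&\text{if }B=0,\\ (y,\ D)&\text{if }B=1,\end{cases}
\qquad T=\frac{\theta-\mu}{\sigma}.
\]
Given $B=0$ and the entire sample $(y_j,x_j,D_j)_{j\le m}$, the variable $T$ is $N(0,1)$, by (\ref{pos}) and the independence of the areas. Given $B=1$, it is minus the standardized sampling error, so again $N(0,1)$. Hence $P(|T|<z)=1-\alpha$.

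The numbers $(|\theta-\thh|-z\sh)/\sigma$ and $|T|-z$ differ by at most
\[
\Delta:=\frac{|\thh-\mu|+z|\sh-\sigma|}{\sigma}\lesssim|\thh-\mu|+|\vh-\sigma^2|,
\]
where we used $\sigma\asymp1$ and $|\sh-\sigma|\le|\vh-\sigma^2|/\sigma$ (true also when $\vh<0$). The interval covers $\theta$ exactly when the first number is negative. Therefore
\[
e_m\le P(G),\qquad G=\big\{\big||T|-z\big|\le\Delta\big\}.
\]
Note that the density of $|N(0,1)|$ is less than $1$. Below, $w$, $u$ and $V$ are evaluated at $\psih$.

{\it Regular area.} If $B=0$, then by (\ref{rob}),
\begin{align*}
\thh-\mu&=(1-w)\frac{Du}{V}+D\Big(\frac{r}{V_*}-\frac{u}{V}\Big),\\
\vh-\sigma^2&=(1-w)\frac{D^2}{V}+D^2\Big(\frac1{V_*}-\frac1V\Big)+\gamma w\frac{D^2u^2}{V^2}.
\end{align*}
Here $|1-w|\le\gamma|\ell|\max(w,1)\lesssim\gamma(1+r^2)$ and $|u-r|+|V-V_*|\lesssim h$, so $\Delta\lesssim(\gamma+h)(1+|r|)^3$. On $\{B=0\}$, $\Delta$ is a function of the sample. Conditioning on the sample and then applying the Cauchy-Schwarz inequality, we get
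\[
P(G,B=0)\le2E[(1-B)\Delta]\lesssim\gamma+E[h^2]^{1/2}.
\]

{\it Outlying area.} If $B=1$, then (\ref{rob}) gives $\Delta\lesssim w(1+r^2)\le H$. For every $t>0$, Markov's inequality yields
\[
P(G,B=1)\le P\big(\big||T|-z\big|\le t\big)+P(B\Delta>t)\le2t+C\eta/t.
\]
The infimum over $t$ is a constant multiple of $\eta^{1/2}$.
\end{proof}

The two lemmas give $e_m\lesssim\gamma+m^{-1/2}+\eta^{1/2}$. It remains to bound $\eta$ for $\gamma\in(0,1]$.

For (\ref{b1}), let $\psi_\circ=(\beta_\circ,A_\circ)$ be a point of $S=\Psi_m$ with the largest value of $A$. If $|r|\le1/\gamma$, then $\gamma|u^2-r^2|\lesssim1$, and so
\[
w(\psi)\asymp\phi(y;x^\top\beta,V)^\gamma\asymp e^{-\gamma r^2/(2V)}\qquad(\psi\in S).
\]
The last expression is largest at $\psi_\circ$. If $|r|>1/\gamma$, then (\ref{basic}) gives $H\lesssim(1+r^2)e^{-c|r|}\lesssim r^{-2}<\gamma^2$. In both cases,
\[
H\lesssim\{1+(y-x^\top\beta_\circ)^2\}\,\phi(y;x^\top\beta_\circ,A_\circ+D)^\gamma+\gamma^2.
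\]
Hence $\eta\lesssim\omega\rho_{\psi_\circ}+\gamma^2\le K\omega\rho+\gamma^2$, which proves (\ref{b1}).

For (\ref{b2}), take $c$ from (\ref{basic}) and put $\kappa=\min(1,cD_L)$. For any $S$,
\[
H\lesssim(1+r^2)e^{-c\gamma r^2}\lesssim\gamma^{-1}e^{-c\gamma r^2/2}\lesssim\gamma^{-1}\phi(y;x^\top\beta_*,V_*)^{\gamma\kappa}.
\]
By Jensen's inequality,
\begin{equation}\label{eta}
\eta\lesssim\gamma^{-1}\omega\rho^\kappa\le\gamma^{-1}(\omega\rho)^\kappa,
\end{equation}
which proves (\ref{b2}).

Finally, let $\gamma\ge\underline\gamma$ and $\omega\rho\to0$. For large $m$ we have $m^{-1/2}\le\gamma$ and $\omega\rho\le\gamma^{3/\kappa}\le1$. Then $(\omega\rho)^{1/2}\le(\omega\rho)^{1/4}$ in (\ref{b1}), and the middle term of (\ref{b2}) is at most $\gamma$. This gives the last assertion of the theorem. For any other consistent $\Psi$-valued estimator, $E[h^2]\to0$ because $h$ is bounded, and the same assertion follows from Lemma \ref{cov} and (\ref{eta}) with $S=\Psi$. \qed

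\section{Proofs of Theorems \ref{select0}--\ref{select1}}\label{sec:rest}

Put $q(\psi)=v(\psi)-D$, so that $\gamma_{op}$ minimizes $\Qh(\gamma)=m^{-1}\sum_jq_j(\psih)$. By (\ref{rob}) and (\ref{basic}), we have $|q|+\|\nabla q\|\lesssim(1+\gamma r^2)^2e^{-c\gamma r^2}\lesssim1$ on $R$, and $|q(\psi_*)|\lesssim H$. The law of large numbers at $\psi_*$ therefore gives
\begin{equation}\label{Qhat}
|\Qh(\gamma)-(1-\omega)Q(\gamma)|\le C(h+\eta)+o_p(1).
\end{equation}

\subsection{Proof of Theorems \ref{select0} and \ref{cover0}}

Here $\omega=\eta=0$. By Lemma \ref{est} and (\ref{Qhat}), $\Qh(\gamma)\to Q(\gamma)$ in probability. A Gaussian integral gives
\[
Q(\gamma)=-E\Big[\frac{D^2}{V_*}(2\pi V_*)^{-\frac{\gamma}{2(1+\gamma)}}(1+\gamma)^{-3/2}\Big].
\]
By Condition 3, the logarithm of the factor multiplying $D^2/V_*$ is at most $\frac32\{\gamma/(1+\gamma)-\log(1+\gamma)\}$, which is negative for $\gamma>0$. Thus $Q(\gamma)>Q(0)$ for $\gamma>0$, and Theorem \ref{select0} follows because $\Gamma$ is finite.

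The coverage at $\gamma_{op}$ differs from that at $\gamma=0$ by at most $P(\gamma_{op}\ne0)$. The coverage at $\gamma=0$ is $1-\alpha+O(m^{-1/2})$ by Lemmas \ref{est} and \ref{cov}. This proves Theorem \ref{cover0}. \qed

\subsection{Proof of Theorem \ref{select1}}

Let $3\varepsilon=Q(0)-(1-\omega)Q(\gamma_*)$. At $\gamma=\gamma_*$ the variable $H$ is bounded, so $Y=\eta+o_p(1)$, and (\ref{path}) gives $h\le C\eta^{1/2}+o_p(1)$. By (\ref{eta}) and (\ref{Qhat}), for small enough $\rho_0$,
\[
\Qh(\gamma_*)\le Q(0)-2\varepsilon+o_p(1).
\]

Now take $\gamma=0$. For all $\psi\in\Psi$ with $A\le A_*-\varepsilon$,
\[
\ell(\psi_*)-\ell(\psi)\ge c\varepsilon r^2-C(1+|r|)\ge c_\varepsilon r^2-C_\varepsilon,
\]
with positive constants $c_\varepsilon,C_\varepsilon$ that do not depend on $\delta$. Jensen's inequality shows that the overlap at $\gamma_*$ satisfies $\rho\ge c\exp(-CE[r^2|B=1])$. So for small enough $\rho_0$ we have $E[r^2]\ge\omega E[r^2|B=1]>C_\varepsilon/c_\varepsilon$, where the means may be infinite. By the law of large numbers, with probability tending to one every such $\psi$ has a smaller likelihood than $\psi_*$, and then the estimate of $A$ exceeds $A_*-\varepsilon$. Since $q(\psi)=-D^2/(A+D)$ increases in $A$ with slope at most $1$,
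\[
\Qh(0)\ge Q(0)-\varepsilon+o_p(1).
\]
Hence $\Qh(\gamma_*)<\Qh(0)$, and so $\gamma_{op}>0$, with probability tending to one. \qed

\end{document}
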